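# How many targets can a linear shrinkage covariance estimator use?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-target linear shrinkage combines the sample covariance of $n$ observations with $N$ fixed matrices. Its oracle is known to be attainable when $N=o(n)$, under eighth moments. Assuming $q\in(2,4]$ moments in every direction, we show that it is attainable as soon as $N=o(n^2)$, for arbitrary targets and in any dimension. The minimax rate is $(\sqrt N/n)^{1-2/q}$. The best of $M$ target sets can be matched when $N+\log M=o(n^2)$. The usual plug-in estimator has the threshold $N=o(n^{q-2})$. All three thresholds are sharp under Kolmogorov asymptotics. The main tool shows that, for covariance estimation, $H$ nats of arbitrary advice can be replaced by $O(\sqrt H)$ observations.

## 1 Introduction and related work

When the dimension $p$ is comparable to the number $n$ of observations, the sample covariance $S$ is a poor estimate of the population covariance $\Sigma$. Ledoit and Wolf (2004) regularize it with a multiple of the identity. Multi-target shrinkage allows $N$ fixed matrices, and considers

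$$c_0S+\sum_{k=1}^N c_kT^{(k)}.$$

The benchmark is the oracle, whose coefficients are chosen with knowledge of $\Sigma$.

Multi-target estimators were proposed by Lancewicki and Aladjem (2014), Bartz et al. (2014) and Tong et al. (2018), among others. Bartz et al. prove consistency for a fixed number of targets. Finite-sample guarantees exist for related problems, such as combining many empirical means (Blanchard et al., 2024) and shrinking towards group-invariant matrices (Thornton, 2026). The closest work is Oriol (2024). It constructs an explicit multi-target shrinkage estimator (MTSE), proves its convergence to the oracle for $N=o(n)$ under eighth moments, and observes in simulations that useless targets cost little.

We ask how many targets can be afforded. The answer $o(n)$ looks natural, because the classical costs of aggregation are $N/n$ for $N$ coefficients and $(\log M)/n$ for a choice among $M$ candidates (Tsybakov, 2003). On the other hand, a full covariance matrix has about $p^2/2$ coefficients, and $O(p)$ observations suffice for it under weak moment conditions (Srivastava and Vershynin, 2013; Tikhomirov, 2018; Abdalla and Zhivotovskiy, 2022). Those results need $n$ to exceed the dimension or the effective rank, which excludes the regime where shrinkage is most useful.

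We show that, whatever the ambient dimension, any $N$ targets are at most as hard as a full $\sqrt N\times\sqrt N$ matrix.

- With $q\in(2,4]$ moments in every direction, the oracle is attainable at the optimal rate $(\sqrt N/n)^{1-2/q}$. When $p\asymp n$, the targets may span any vanishing fraction of the space of symmetric matrices.
- The square root also applies to the choice of targets. With four moments, aggregating $M$ matrices costs $\sqrt{\log M}/n$ in squared loss.
- The MTSE is rate-optimal for $q=4$. For $q<4$, it converges uniformly only up to $o(n^{q-2})$ targets.

The proof uses the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Bounding a Bayesian loss by an information gain and then applying a minimax theorem is familiar from bandit theory (Russo and Van Roy, 2016; Bubeck et al., 2015). The new step is a recursive compression of advice into simulated observations, and it produces the square root.

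Section 2 sets the framework. Section 3 constructs the estimator. Section 4 treats the choice of targets, the lower bound and the MTSE. Section 5 discusses limitations. The main text gives the ideas of the proofs, and the Appendix gives the details.

## 2 Notation, definitions and hypotheses

**Notation 1 (Observations).** We observe $n\ge2$ i.i.d. vectors $x_1,\dots,x_n\in\mathbb R^p$. Their mean is known and set to zero, so $\Sigma=\mathbb E[xx^\top]$ and $S=\frac1n\sum_ix_ix_i^\top$. Appendix A treats an unknown mean.

**Notation 2 (Norms).** For symmetric matrices, $\langle A,B\rangle=\operatorname{Tr}(AB)/p$ and $\|A\|^2=\langle A,A\rangle$. The Euclidean norm of a vector is $|u|$. For a random scalar, vector or matrix $Y$, $[Y]_t$ is the $L^t$ norm of $|Y|$ or $\|Y\|$.

**Notation 3 (Exponents).** We fix $q\in(2,4]$ and set

$$r=q/2,\qquad \gamma=1-2/q=1-1/r\in(0,\tfrac12].$$

The positive constants $c,C$ depend only on $q$.

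**Definition 1 (Set of targets).** A set of $N$ targets is a linearly independent family of $N\ge1$ symmetric matrices. We write $\mathcal V$ for its span, $\Pi$ for the orthogonal projector onto $\mathcal V$, and $Q=\mathrm{Id}-\Pi$.

**Assumption 1 (Moments).** There is an unknown matrix $A\succeq0$ with $\|A\|\le K$ such that

$$[u^\top x]_q^2\le u^\top Au\qquad\text{for all }u\in\mathbb R^p.$$

We denote by $\mathcal M(K)$ the set of such laws, centered or not. For a non-centered law, $\Sigma$ still means $\mathbb E[xx^\top]$.

Taking $A=KI_p$ covers bounded $q$-th moments of the marginals. Taking $A$ proportional to $\Sigma$ covers $L^q$–$L^2$ norm equivalence with $\|\Sigma\|$ bounded. This includes Student distributions with $\nu>q$ degrees of freedom, and allows eigenvalues of order $\sqrt p$. No relation between $p$ and $n$ is assumed unless stated.

## 3 Oracle and proposed estimator

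Let $\mathcal P_+$ be the projection onto the positive semi-definite cone, and put

$$d=\|QS\|,\qquad s^2=\frac1{n^2}\sum_{i=1}^n\|Q(x_ix_i^\top)\|^2.$$

**Definition 2 (Oracle and MTSE; Oriol, 2024).**

$$\Sigma^*=\mathcal P_+(\Pi\Sigma+c_0^*\,QS),\qquad c_0^*=\frac{\langle QS,\Sigma\rangle}{d^2},$$

$$S^*=\mathcal P_+(\Pi S+c_0\,QS),\qquad c_0=\frac n{n-1}\Big(1-\frac{s^2}{d^2}\Big)_+ .$$

Both coefficients are set to $0$ if $d=0$.

Before $\mathcal P_+$ is applied, the oracle is the orthogonal projection of $\Sigma$ onto the span of $S$ and the targets. Hence $\|\Sigma^*\|\le\|\Sigma\|$. The formula for $c_0$ comes from expanding Oriol's variance estimators, and $c_0\le1$ because $s^2\ge d^2/n$. The displayed definition in that paper applies the factor $1-c_0$ to the targets twice. We apply it once, as its proof does.

The intensity $c_0$ puts no limit on the number of targets.

**Proposition 1 (Shrinkage intensity).** *Under Assumption 1, for every set of targets,*

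$$[(c_0-c_0^*)QS]_r\le CKn^{-\gamma}.$$

It remains to estimate $\Pi\Sigma$. We first do so in a Bayesian setting. Fix a finite subset of $\mathbb R^p$, and let $\mathcal H$ be the closed convex hull of the laws of $\mathcal M(K)$ supported on it. Let $\theta$ be a random element of $\mathcal H$, with second moment matrix $\Sigma$. For any orthogonal projector $\Pi$, possibly the identity, and any random variable $Z$, put

$$v(Z)=\mathbb E\big\|\Pi\Sigma-\mathbb E[\Pi\Sigma\mid Z]\big\|^2 .$$

Observations are called *fresh* if they are i.i.d. with law $\theta$, conditionally on $\theta$ and on the variables introduced before them. Mutual information, in nats, is denoted by $\mathrm I$.

**Theorem 1 (Replacing advice by observations).** *Let $Z$ and $W$ have any joint law with $\theta$, and suppose that $\mathrm I(\theta;W\mid Z)\le H$. If $X_n$ consists of $n\ge1$ fresh observations, then*

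$$v(Z,X_n)\le v(Z,W)+\frac{32K^2}{\gamma}\Big(\frac H{n^2}\Big)^{\gamma}.$$

The idea is as follows. Among $n$ observations, one carries at most $H/n$ nats of new information about the advice $W$. At that time, we simulate a small multiple of $n$ observations from the law predicted by the advice. By pinning, they retain almost all that $W$ says about $\Sigma$. Yet together they carry only a fraction of $H$. We use them as new advice and repeat.

A minimax theorem then removes the prior.

**Theorem 2 (Target estimators).** *Let $n\ge1$.*

*(a) For every set of $N$ targets, there is an estimator $\hat T\in\mathcal V$ such that, for all laws in $\mathcal M(K)$,*

$$\mathbb E\|\hat T-\Pi\Sigma\|^2\le\frac{257K^2}\gamma\Big(\frac N{n^2}\Big)^\gamma .$$

*(b) For all symmetric matrices $B_1,\dots,B_M$, there is an estimator $\hat B$ such that, for all laws in $\mathcal M(K)$,*

$$\mathbb E\|\hat B-\Sigma\|^2\le\min_m\|B_m-\Sigma\|^2+\frac{33K^2}\gamma\Big(\frac{\log M}{n^2}\Big)^\gamma .$$

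*Both estimators can be taken of norm at most $K$.*

In (a), the advice is a noisy copy of $\Pi\Sigma$. In (b), it is the index of the best matrix.

**Definition 3 (Bona fide estimator).** $\hat\Sigma$ is the projection of $\hat T+c_0QS$ onto the convex set $\{B\succeq0:\|B\|\le K\}$.

**Theorem 3 (Loss convergence).** *Under Assumption 1, for every $p$ and every set of $N$ targets,*

$$[\hat\Sigma-\Sigma^*]_r\le CK\Big(\frac{\sqrt N}n\Big)^{1-2/q}.$$

*If $K$ is fixed and $N=o(n^2)$, then, uniformly over laws and targets,*

$$\mathbb E\|\hat\Sigma-\Sigma^*\|^2\to0,\qquad \mathbb E\Big|\|\hat\Sigma-\Sigma\|^2-\|\Sigma^*-\Sigma\|^2\Big|\to0 .$$

## 4 Optimality results

### 4.1 Target set impact: choosing the targets

Oriol (2024) notes the lack of a general method for choosing targets. Consider a library of $M$ sets of at most $N$ targets, with projectors $\Pi_m$ and oracles $\Sigma_m^*$.

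**Theorem 4 (Library of target sets).** *Suppose that Assumption 1 holds.*

*(a) There is an estimator $\hat B$ such that*

$$\mathbb E\|\hat B-\Sigma\|^2\le\min_m\|\Pi_m\Sigma-\Sigma\|^2+CK^2\Big(\frac{N+\log M}{n^2}\Big)^\gamma .$$

*(b) If $K$ is fixed and $N+\log M=o(n^2)$, there is an estimator $\hat B$ such that, uniformly over laws and libraries,*

$$\mathbb E\|\hat B-\Sigma\|^2\le\min_m\mathbb E\|\Sigma_m^*-\Sigma\|^2+o(1).$$

For example, one can match the best $N$ targets among $D$ candidate matrices whenever $N\log(eD/N)=o(n^2)$. The proof aggregates on a small held-out part of the sample, whose removal barely moves the oracles.

### 4.2 Target set impact: the lower bound

**Theorem 5 (Minimax lower bound).** *Let $1\le N\le p(p+1)/2$ and $1\le M\le e^{p^2}$. There are $M$ sets of $N$ targets with the following property. For every estimator $\tilde\Sigma$, some centered law in $\mathcal M(K)$ has its covariance in the span of one of these sets, and*

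$$\mathbb P\left(\|\tilde\Sigma-\Sigma\|\ge cK\min\Big\{1,\frac{\sqrt{N+\log M}}n\Big\}^{\gamma}\right)\ge\frac15 .$$

The oracle of that set equals $\Sigma$. The rates of Theorems 3 and 4(a) are therefore optimal in this range whenever $N+\log M\le n^2$.

### 4.3 Heavy-tails robustness of the MTSE

**Theorem 6 (Exact rate of the MTSE).** *Under Assumption 1, for every set of $N$ targets,*

$$[S^*-\Sigma^*]_r\le CK\,\frac{\min\{N^{1/q},\sqrt p\}}{n^{1-2/q}} .$$

*Conversely, for all $n$, $p$ and $N\le p(p+1)/2$, there are $N$ targets and a centered law in $\mathcal M(K)$ for which $\|S^*-\Sigma^*\|$ exceeds the same expression, with $c$ in place of $C$, with probability at least $1/5$.*

The upper bound rests on the inequality $[\Pi(xx^\top)]_r\le KN^{1/q}$. In the lower bound, the targets are aligned with the possible outliers, and the MTSE does not shrink in those directions. Theorems 3 to 6 give the following.

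**Corollary 1 (Number of targets).** *Suppose that $p/n$ has a finite positive limit and that $K$ is fixed. Uniformly over laws and targets:*

1. *some estimator converges to the oracle if and only if $N=o(n^2)$;*
2. *some estimator asymptotically matches the risk of the best of $M$ oracles if and only if $N+\log M=o(n^2)$;*
3. *the MTSE converges in probability to the oracle if and only if $N=o(n^{q-2})$.*

Thus the MTSE handles every sequence $N=o(n)$ exactly when $q\ge3$. This does not explain the frontier $\nu=3$ in Oriol's simulations, which use five targets. With $N$ and $\|\Sigma\|$ bounded, Theorem 6 gives convergence in probability for every $\nu>2$.

## 5 Limitations

The estimators of Theorem 2 solve finite but very large convex programs, and depend on $q$ and $K$. We do not know an efficient algorithm reaching $o(n^2)$ targets when $q<4$. Remark 1 in Appendix B.8 shows that reweighting the observations is not enough. For one target set and $q=4$, the MTSE itself is optimal and needs no tuning.

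Assumption 1 and the assumptions of Oriol (2024) are not nested. We need far fewer moments, but we need them in every direction. In Theorem 4(b), only the threshold is shown to be sharp. All lower bounds concern the worst targets, and particular targets may cost less.

## 6 Conclusion

With slightly more than two moments in every direction, multi-target shrinkage can use $o(n^2)$ arbitrary targets, chosen among $e^{o(n^2)}$ sets, and no more in general. Heavy tails slow the optimal rate without moving this threshold. They do lower the threshold of the plug-in estimator, to $n^{q-2}$.

## Appendix A Unknown mean formulas

Suppose that $x-\mathbb Ex$ satisfies Assumption 1. Compute $S$, $d$, $s$, $c_0$ and the oracle from the vectors $\tilde x_i=x_i-\bar x$. The oracle is the same whether $S$ is normalized by $n$ or by $n-1$. Compute $\hat T$ from the vectors $(x_{2i}-x_{2i-1})/\sqrt2$, which are i.i.d., have covariance $\Sigma$, and have a law in $\mathcal M(2K)$.

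**Proposition 2 (Unknown mean).** *With these definitions,*

$$[\hat\Sigma-\Sigma^*]_r\le CK\big((\sqrt N/n)^\gamma+\sqrt p/n\big).$$

*In particular, the rate of Theorem 3 is unchanged when $p=O(n)$.*

## Appendix B Theoretical proofs

By scaling, we take $K=1$. A normalized zero vector is understood to be zero.

### B.1 Preliminary inequalities

Let $\varepsilon_i$ be independent uniform signs. For fixed vectors $y_i$ of a Euclidean space and $t\ge2$, the Khintchine–Kahane inequality states that

$$\Big[\sum\varepsilon_iy_i\Big]_t\le\sqrt t\,\Big(\sum\|y_i\|^2\Big)^{1/2}.\tag{1}$$

For independent random vectors $Y_i$, symmetrization and $r\le2$ give

$$\Big[\sum(Y_i-\mathbb EY_i)\Big]_r\le2\Big[\Big(\sum\|Y_i\|^2\Big)^{1/2}\Big]_r\le2\Big(\sum[Y_i]_r^r\Big)^{1/r}.\tag{2}$$

**Lemma 1 (Moments).** *Let $x,y$ be independent, with possibly different laws in $\mathcal M(1)$, and let $B$ be symmetric. Then*

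$$[\langle xx^\top,B\rangle]_r\le\|B\|,\qquad\|\Sigma\|\le1,\qquad[xx^\top]_r\le\sqrt p,\qquad[\langle xx^\top,yy^\top\rangle]_r\le1 .$$

*The same bounds hold for laws in $\mathcal H$.*

*Proof.* Diagonalize $B=\sum_j\lambda_ju_ju_j^\top$. Minkowski's inequality gives

$$[\langle xx^\top,B\rangle]_r\le\frac1p\sum_j|\lambda_j|\,u_j^\top Au_j\le\|B\|\|A\|.$$

Taking $B=\Sigma$ gives the second bound. The third follows from $\|xx^\top\|=\sqrt p\,\langle xx^\top,I_p\rangle$. For the fourth, Assumption 1 gives

$$\mathbb E\big[\langle xx^\top,yy^\top\rangle^r\mid y\big]\le\langle yy^\top,A\rangle^r,$$

and we apply the first bound to $y$. All four bounds pass to mixtures and to their limits on a finite set. ∎

### B.2 Proof of Proposition 1

Put $Y_i=Q(x_ix_i^\top)$, $\bar Y=QS$, $\mu=Q\Sigma$, $a=\|\mu\|$, $\alpha=\langle\bar Y,\mu\rangle$, and

$$U=\frac1{n(n-1)}\sum_{i\ne j}\langle Y_i,Y_j\rangle=\frac n{n-1}(d^2-s^2).$$

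Then $c_0=U_+/d^2$ and $c_0^*=\alpha/d^2$. Let $\zeta=|\langle\bar Y-\mu,\mu/a\rangle|$. By (2) and Lemma 1, $[\zeta]_r\le2n^{-\gamma}$. Moreover,

$$a\le d+\zeta,\qquad\alpha\ge a(a-\zeta).\tag{3}$$

We decouple $U$ by a random partition (see de la Peña and Giné, 1999). Let

$$R=\frac1n\sum_i(1+\varepsilon_i)Y_i,\qquad R'=\frac1{n-1}\sum_j(1-\varepsilon_j)(Y_j-\mu),$$

so that $U-\alpha=\mathbb E_\varepsilon\langle R,R'\rangle$. Define

$$\xi=\gamma^{-1/2}\big(\mathbb E_\varepsilon|\langle R/\|R\|,R'\rangle|^r\big)^{1/r}.$$

Given the signs, $R$ and $R'$ use disjoint observations. Conditioning on the signs and on $R$, inequality (2) and Lemma 1 give $[\xi]_r\le Cn^{-\gamma}$. By (1), $(\mathbb E_\varepsilon\|R\|^{1/\gamma})^\gamma\le d+\gamma^{-1/2}s$. Hölder's inequality therefore yields

$$|U-\alpha|\le(d+s)\,\xi.\tag{4}$$

**Case $s>2d$.** If $a>\zeta$, then $\alpha\ge0$ by (3), and (4) gives $\frac34s^2\le\alpha-U\le\frac32s\xi$. Hence $d\le s/2\le\xi$. Using (3) again, whether or not $a>\zeta$,

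$$a\le\zeta+\xi\quad\text{on }\{s>2d\}.\tag{5}$$

On this event $c_0=0$, so $|c_0-c_0^*|d\le a\le\zeta+\xi$.

**Case $s\le2d$.** We may assume $d>0$. We have $|U_+-\alpha|\le|U-\alpha|+\alpha_-$. If $\alpha<0$, then $a<\zeta$ by (3), so $\alpha_-/d\le\zeta$. By (4), $|c_0-c_0^*|d\le3\xi+\zeta$.

Taking $L^r$ norms finishes the proof. ∎

### B.3 Proof of Theorem 1

**Step 1: two observations control the posterior variance.** For any $Z$ and fresh $y,y'$, we claim that

$$\mathbb E\|\Sigma-\mathbb E[\Sigma\mid Z]\|^2\le2\,\mathrm I(y;y'\mid Z)^\gamma.\tag{6}$$

Condition on $Z$. Let $P$ be the joint mass function of $(y,y')$, let $P'$ be the product of its marginals, and put $f=\langle yy^\top,y'y'^\top\rangle$. Then

$$\sum f\,(P-P')=\mathbb E[\|\Sigma\|^2\mid Z]-\|\mathbb E[\Sigma\mid Z]\|^2 .$$

Lemma 1 gives $\sum f^r(P+P')\le2$. We apply Hölder's inequality with respect to $P+P'$. Since $|P-P'|\le P+P'$ and $1/\gamma\ge2$,

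$$\sum f\,|P-P'|\le2^{1/r}\Big(\sum\frac{(P-P')^2}{P+P'}\Big)^\gamma .$$

The last sum is at most $2\sum(\sqrt P-\sqrt{P'})^2\le2\,\mathrm{KL}(P\|P')$. Averaging over $Z$ with Jensen's inequality proves (6).

**Step 2: compression of the advice.** Let $J=\mathrm I(W;x\mid Z)$ for one fresh observation $x$. We claim that for every integer $m\ge0$ there is a variable $W'$ such that

$$\mathrm I(\theta;W'\mid Z)\le mJ,\qquad v(Z,W')\le v(Z,W)+2\Big(\frac J{m+1}\Big)^\gamma.\tag{7}$$

Let $\bar\theta=\mathbb E[\theta\mid Z,W]$. It belongs to $\mathcal H$, and its second moment matrix is $\bar\Sigma=\mathbb E[\Sigma\mid Z,W]$. Using independent randomness, draw $y_0,\dots,y_{m+1}$ i.i.d. from $\bar\theta$. Each $(Z,W,y_i)$ has the law of $(Z,W,x)$. By the chain rule and data processing,

$$\sum_{j=0}^m\mathrm I(y_0;y_{j+1}\mid Z,y_1,\dots,y_j)=\mathrm I(y_0;y_1,\dots,y_{m+1}\mid Z)\le\mathrm I(y_0;W\mid Z)=J.$$

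Choose $j\le m$ whose term is at most $J/(m+1)$, and set $W'=(y_1,\dots,y_j)$.

Given $(Z,W)$, the $y_i$ are independent of each other and of $\theta$. Hence

$$\mathrm I(\theta;W'\mid Z)\le\mathrm I(W;W'\mid Z)\le jJ.$$

For the same reason, $\mathbb E[\Sigma\mid Z,W,W']=\bar\Sigma$. Pythagoras' theorem then gives

$$v(Z,W')=v(Z,W)+\mathbb E\big\|\Pi\big(\bar\Sigma-\mathbb E[\bar\Sigma\mid Z,W']\big)\big\|^2 .$$

Apply (6) to the random law $\bar\theta$, the side information $(Z,W')$ and the pair $(y_0,y_{j+1})$. This bounds the last term and proves (7).

**Step 3: iteration.** We show by induction on $k\ge0$, simultaneously for all admissible $(\theta,Z,W,H)$, that

$$v(Z,X_{2^k-1})\le v(Z,W)+\frac{16}\gamma\Big(\frac H{4^k}\Big)^\gamma.\tag{8}$$

For $k=0$, use (7) with $m=0$ and $J\le H$.

For $k\ge1$, put $L=2^{k-1}$. We have

$$\sum_{t=0}^{L-1}\mathrm I(W;x_{t+1}\mid Z,X_t)=\mathrm I(W;X_L\mid Z)\le H.$$

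Choose a deterministic $t<L$ whose term is at most $H/L$, and put $Z'=(Z,X_t)$. Apply (7) to $(Z',W)$ with $m=\lfloor L/16\rfloor$. We obtain $W'$ with $\mathrm I(\theta;W'\mid Z')\le H/16$ and

$$v(Z',W')\le v(Z',W)+2\Big(\frac{16H}{L^2}\Big)^\gamma\le v(Z,W)+16\Big(\frac H{4^k}\Big)^\gamma .$$

The observations after $x_t$ are fresh with respect to $(Z',W')$. The induction hypothesis, applied to the next $L-1$ of them, gives

$$v(Z,X_{t+L-1})\le v(Z',W')+\frac{16}\gamma\,4^{-\gamma}\Big(\frac H{4^k}\Big)^\gamma .$$

By convexity, $4^{-\gamma}\le1-\gamma$ on $[0,\frac12]$. Also $t+L-1\le2^k-1$, and additional observations cannot increase $v$. This proves (8).

Finally, take the largest $k$ with $2^k-1\le n$. Then $4^{-k}\le4/n^2$, and $4^\gamma\le2$. ∎

### B.4 Proof of Theorem 2

**Bayes risk in (a).** Write $v_n=v(X_n)$. If $v_n>0$, let $W=\Pi\Sigma+\sigma g$, where $g$ is an independent standard Gaussian vector of $\mathcal V$ and $N\sigma^2=v_n/4$. Using $W$ itself as an estimate shows that $v(X_n,W)\le v_n/4$. Since Gaussian laws maximize entropy for a given second moment,

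$$\mathrm I(\theta;W\mid X_n)\le\frac N2\log\Big(1+\frac{v_n}{N\sigma^2}\Big)=\frac N2\log5\le N .$$

Theorem 1, with $Z=X_n$, gives

$$v_{2n}\le\frac{v_n}4+\frac{32}\gamma\Big(\frac N{n^2}\Big)^\gamma ,$$

which also holds if $v_n=0$. Thus $u_n=v_n(n^2/N)^\gamma$ satisfies $u_1\le1$ and $u_{2n}\le u_n/2+64/\gamma$. It follows that $u_n\le128/\gamma$ on powers of two. By monotonicity of $v_n$, for every $n$ and every prior,

$$v_n\le\frac{256}\gamma\Big(\frac N{n^2}\Big)^\gamma .$$

**Bayes regret in (b).** The case $M=1$ is trivial. Otherwise take $\Pi=\mathrm{Id}$, and let $W$ be the first index minimizing $\|B_m-\Sigma\|$. Then $\mathrm I(\theta;W)\le\log M$, so Theorem 1 gives

$$v(X_n)\le\mathbb E\min_m\|B_m-\Sigma\|^2+\frac{32}\gamma\Big(\frac{\log M}{n^2}\Big)^\gamma .$$

**Removing the prior.** For $0<\eta<1$, choose a measurable map $\phi$ from $\mathbb R^p$ to a finite set $G\subset\mathbb R^p$ with

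$$\big|\phi(x)-x\mathbf 1_{\{|x|\le1/\eta\}}\big|\le\eta.$$

If the law of $x$ is in $\mathcal M(1)$, then

$$[u^\top\phi(x)]_q^2\le\big(\sqrt{u^\top Au}+\eta|u|\big)^2\le(1+\eta)\,u^\top(A+\eta I_p)u .$$

So the law of $\phi(x)$ is in $\mathcal M((1+\eta)^2)$. Lemma 1 gives $\mathbb E|x|^q\le p^{q/2}$. Hence the second moment matrix of $\phi(x)$ tends to $\Sigma$ as $\eta\to0$, uniformly over $\mathcal M(1)$ for fixed $p$.

Consider estimators defined on $G^n$, with values in the ball of radius $4$ of $\mathcal V$ in (a), and of the symmetric matrices in (b). They form a compact convex set, which contains the posterior means. For a finitely supported prior on the rounded laws, the average risk, or regret, is continuous and convex in the estimator and affine in the prior.

Under these conditions, the minimax theorem of Fan (1953) allows us to exchange the minimum over estimators and the supremum over priors. One estimator therefore satisfies the Bayes bound, with its error term multiplied by $(1+\eta)^4$, for all rounded laws.

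Apply it to $\phi(x_1),\dots,\phi(x_n)$. For $\eta$ small enough, the errors due to rounding are absorbed by replacing $256$ and $32$ with $257$ and $33$. Projecting onto the unit ball cannot increase the loss. ∎

### B.5 Proof of Theorem 3

Since $\|\Sigma^*\|\le1$, the oracle is also the projection of $\Pi\Sigma+c_0^*QS$ onto the convex set of Definition 3. That projection is 1-Lipschitz, so

$$\|\hat\Sigma-\Sigma^*\|\le\|\hat T-\Pi\Sigma\|+\|(c_0-c_0^*)QS\| .$$

Theorem 2(a), Proposition 1 and $r\le2$ give the rate. Both limits follow because $\hat\Sigma$, $\Sigma^*$ and $\Sigma$ lie in the unit ball. ∎

### B.6 Proof of Theorem 4

We apply Theorem 2(b) conditionally on a first part of the sample. To ensure measurability, the candidates are first rounded to an arbitrarily fine finite net of the unit ball.

**(a)** Compute $\hat T_1,\dots,\hat T_M$ on one half of the sample and aggregate them on the other. The result follows from Theorem 2 and

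$$\|\hat T_m-\Sigma\|^2=\|\Pi_m\Sigma-\Sigma\|^2+\|\hat T_m-\Pi_m\Sigma\|^2 .$$

**(b)** Fix one target set and use the notation of B.2. Let $\pi_w$ be the orthogonal projector onto the span of a matrix $w$, so that $c_0^*QS=\pi_{\bar Y}\mu$. The operator distance between the projectors onto two lines is the sine of their angle. Together with (3), this gives

$$\|\pi_w\mu-\pi_{\bar Y}\mu\|\le a\min\{1,\|w-\bar Y\|/d\}\le\zeta+\|w-\bar Y\|,\tag{9}$$

where the minimum is read as $1$ if $d=0$.

Let $1\le k\le n/2$, and let $w$ be the mean of $Y_1,\dots,Y_{n-k}$. Conditionally on the unordered sample, the variance formula for sampling without replacement bounds the mean of $\|w-\bar Y\|^2$ by

$$\frac{kn\,s^2}{(n-k)(n-1)}\le\frac{4k}n\,s^2 .$$

Use the first inequality of (9) on $\{0<s\le2d\}$, and (5) on $\{s>2d\}$. If $s=0$, then $w=\bar Y$. It follows that the oracles built from $n-k$ and from $n$ observations differ in $L^r$ by at most $4\sqrt{k/n}+Cn^{-\gamma}$.

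Now compute $\hat\Sigma_1,\dots,\hat\Sigma_M$ on the first $n-k$ observations and aggregate them on the last $k$. The squared loss is 4-Lipschitz on the unit ball. By Theorems 2(b) and 3, the excess risk is at most

$$C\Big((\sqrt N/n)^\gamma+\sqrt{k/n}+(\log M/k^2)^\gamma\Big).$$

For $M\ge2$, the choice $k=\lceil\sqrt n\,(\log M)^{1/4}\rceil$ makes this tend to zero. The case $M=1$ is Theorem 3. ∎

### B.7 Proof of Theorem 5

**An embedding.** Let $1\le\ell\le p$ and $k=\lfloor p/\ell\rfloor$. For an $\ell\times\ell$ matrix $B$, let $\iota(B)$ be $B\otimes I_k$, padded with zeros to size $p\times p$. For symmetric $B$,

$$\|\iota(B)\|^2=\frac kp\operatorname{Tr}B^2\ge\frac{\operatorname{Tr}B^2}{2\ell}.$$

Let $g\in\mathbb R^\ell$ satisfy $[w^\top g]_q\le3|w|$ for all $w$. Independently, let $h$ be uniform on $\{\pm1\}^k$, and let $b$ be Bernoulli with parameter $\delta$. Padding again with zeros, set

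$$x=\tfrac14\,\delta^{-1/q}\,b\;g\otimes h,\qquad\text{so that}\qquad\Sigma=\tfrac1{16}\,\delta^\gamma\,\iota(\mathbb E[gg^\top]).\tag{10}$$

This vector is centered. Reshape the first $\ell k$ coordinates of $u$ into an $\ell\times k$ matrix $F$. Then $\mathbb E|Fh|^4\le3|u|^4$, and

$$[u^\top x]_q=\tfrac14[g^\top Fh]_q\le\tfrac34[Fh]_4\le\tfrac{3^{5/4}}4|u|\le|u| .$$

So Assumption 1 holds with $A=I_p$.

**A packing.** There is an absolute constant $\kappa\in(0,1]$ with the following property. For every $\ell$, there are $J=\max\{3,\lceil e^{\kappa\ell^2}\rceil\}$ symmetric matrices $D_j$, of operator norm at most $1$, with $\operatorname{Tr}[(D_i-D_j)^2]\ge\kappa\ell$ for $i\ne j$.

Indeed, put $L=\ell(\ell+1)/2$. At least half of the $2^L$ symmetric sign matrices have operator norm at most an absolute constant times $\sqrt\ell$. By Hoeffding's inequality, a Hamming ball of radius $L/4$ contains at most a fraction $e^{-L/8}$ of all of them. Greedy selection and rescaling settle large $\ell$. For bounded $\ell$, use $0$ and $\pm I_\ell$, and decrease $\kappa$.

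**Fano's inequality.** Put $\eta=\sqrt\kappa/2$ and $\delta=\min\{1,\ell/n\}$. Use (10) with $g\sim\mathcal N(0,I_\ell+\eta D_j)$. The resulting covariances $\Sigma_j$ are separated by $c\delta^\gamma$. We have

$$\mathrm{KL}\big(\mathcal N(0,I_\ell+\eta D_j)\,\|\,\mathcal N(0,I_\ell)\big)\le\eta^2\ell/2 .$$

An observation is a function of $(b,bg,h)$. For a uniform index $j$, the information in the sample is therefore at most

$$n\delta\eta^2\ell/2\le\kappa\ell^2/8\le(\log J)/8 .$$

By Fano's inequality, every test errs with probability at least $1-\frac{\log2}{\log3}-\frac18>\frac15$. Hence, for some $j$, any given estimator has error at least $c\delta^\gamma$ with probability at least $1/5$.

**The targets.** If $N\ge\log M$, take the largest $\ell$ with $\ell(\ell+1)/2\le N$. Then $\sqrt{N/3}\le\ell\le p$, and one target space can contain every $\iota(B)$ with $B$ symmetric.

Otherwise, take $\ell=\lfloor\sqrt{\log M}\rfloor$. Then $1\le\ell\le p$ and $J\le M$, so each $\Sigma_j$ can be placed in its own target space.

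In both cases $\ell\ge c\sqrt{N+\log M}$. ∎

### B.8 Proof of Theorem 6

The next lemma adapts the trace argument behind the bound of Welch (1974).

**Lemma 2 (Projection of one observation).** *For every law in $\mathcal M(1)$, $\mathbb E\|\Pi(xx^\top)\|^r\le\sqrt N$.*

*Proof.* Let $Y=xx^\top$, $\rho=\|\Pi Y\|$ and $e=\Pi Y/\rho$. Primes denote an independent copy. On the Euclidean space of symmetric matrices, consider the operators

$$G=\mathbb E[\rho^r\,e\otimes e],\qquad G_1=\mathbb E[\rho^{r-1}\,e\otimes Y].$$

They are finite by Lemma 1, and $G=G_1\Pi$. Using Hölder's inequality, Lemma 1 and $1/\gamma\ge2$, their Hilbert–Schmidt norms satisfy

$$\begin{aligned}\|G\|_{\rm HS}^2\le\|G_1\|_{\rm HS}^2&=\mathbb E\big[(\rho\rho')^{r-1}\langle e,e'\rangle\langle Y,Y'\rangle\big]\\&\le\Big(\mathbb E\big[(\rho\rho')^r|\langle e,e'\rangle|^{1/\gamma}\big]\Big)^\gamma\le\|G\|_{\rm HS}^{2\gamma}.\end{aligned}$$

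Thus $\|G\|_{\rm HS}\le1$. Since $G$ has rank at most $N$, we get $\mathbb E\rho^r=\operatorname{Tr}G\le\sqrt N$. ∎

**Upper bound.** By (2) and Lemmas 1 and 2,

$$[\Pi(S-\Sigma)]_r\le2n^{-\gamma}\min\{N^{1/q},\sqrt p\}.$$

Add Proposition 1 and use that $\mathcal P_+$ is 1-Lipschitz.

**Lower bound.** Let $\ell=\min\{p,\lfloor N^{2/q}\rfloor\}$. There are $z_1,\dots,z_N\in\{\pm1\}^\ell$ such that

$$\Big(\frac1N\sum_i|w^\top z_i|^q\Big)^{1/q}\le3|w|\quad\text{for all }w.\tag{11}$$

Such systems go back to Bennett et al. (1975). To obtain the constant, let $\Gamma$ be a standard Gaussian $N\times\ell$ matrix. The Chevet–Gordon inequality (Gordon, 1985) gives

$$\mathbb E\|\Gamma\|_{2\to q}\le3^{1/4}N^{1/q}+\sqrt\ell.$$

By Jensen's inequality, replacing the entries by their signs costs at most a factor $\sqrt{\pi/2}$. Finally, $\sqrt\ell\le N^{1/q}$ and $\sqrt{\pi/2}\,(3^{1/4}+1)<3$.

Use (10) with $g$ uniform on the $z_i$ and $\delta=1/n$. Let $\mathcal V$ be an $N$-dimensional space containing all the matrices $\iota(z_iz_i^\top)$.

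With probability at least $1-1/e$, some observation $x$ has $b=1$. Let $B=\iota(gg^\top)$ for that observation. We have $B\succeq0$, $B\in\mathcal V$ and $S^*\succeq\Pi S+c_0QS$. Therefore

$$\langle S^*,B\rangle\ge\langle S,B\rangle\ge\frac{x^\top Bx}{np}=\frac{n^{-\gamma}}{16}\|B\|^2 .$$

Thus $\|S^*\|\ge\frac1{16}n^{-\gamma}\sqrt{\ell/2}$, whereas (11) gives $\|\Sigma^*\|\le\|\Sigma\|\le\frac9{16}n^{-\gamma}$. This proves the claim when $\ell\ge648$. For smaller $\ell$, the quantity $\min\{N^{1/q},\sqrt p\}$ is bounded, and Theorem 5 with $M=1$ suffices. ∎

**Remark 1 (Reweighting is not enough).** Let $q<4$ and let $n$ be large. In the last construction, take $\ell=p=18n$, $N=\lceil p^{q/2}\rceil=o(n^2)$ and $\delta=1$. Then $\Pi(x_ix_i^\top)=x_ix_i^\top$, so any weighted sum of these matrices has rank at most $n$, even with data-dependent weights. But $\Sigma=\Pi\Sigma$ has trace $p/16$ and eigenvalues at most $9/16$. Its distance to every matrix of rank at most $n$ is therefore at least $1/32$.

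### B.9 Proof of Proposition 2

By translation invariance, assume $\mathbb Ex=0$. Let $\bar Y,s$ be as in B.2, and let $\tilde Y,\tilde s$ be their versions computed from the $\tilde x_i$. Using $\sum|\tilde x_i|^2\le\sum|x_i|^2$, we have

$$\|\tilde Y-\bar Y\|\le\frac{|\bar x|^2}{\sqrt p},\qquad|\tilde s-s|\le\frac{2|\bar x|}{n\sqrt p}\Big(\sum_i|x_i|^2\Big)^{1/2}.$$

Lemma 1 gives $[(\sum_i|x_i|^2)^{1/2}]_q\le\sqrt{np}$. Symmetrization and (1) then give $[\bar x]_q\le C\sqrt{p/n}$. Both differences are thus at most $C\sqrt p/n$ in $L^r$.

The map $(w,s)\mapsto(1-s^2/\|w\|^2)_+\,w$ is continuous and vanishes for $\|w\|\le s$. Elsewhere, its two partial derivatives have norm at most $2$. Centering therefore changes $c_0QS$ by at most $C\sqrt p/n$ in $L^r$. By (9), it changes $c_0^*QS$ by at most $2n^{-\gamma}+C\sqrt p/n$. We conclude as in B.5. ∎

## References

- Abdalla, P., Zhivotovskiy, N. (2022). Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.
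- Bartz, D., Höhne, J., Müller, K.-R. (2014). Multi-target shrinkage. arXiv:1412.2041.
- Bennett, G., Goodman, V., Newman, C. M. (1975). Norms of random matrices. *Pacific J. Math.* 59.
- Blanchard, G., Fermanian, J.-B., Marienwald, H. (2024). Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.
- Bubeck, S., Dekel, O., Koren, T., Peres, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.
- de la Peña, V. H., Giné, E. (1999). *Decoupling: From Dependence to Independence*. Springer.
- Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39.
- Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50.
- Lancewicki, T., Aladjem, M. (2014). Multi-target shrinkage estimation for covariance matrices. *IEEE Trans. Signal Process.* 62.
- Ledoit, O., Wolf, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. *J. Multivariate Anal.* 88.
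- Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.
- Oriol, B. (2024). Analysis of a multi-target linear shrinkage covariance estimator. arXiv:2405.20086.
- Raghavendra, P., Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Russo, D., Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *J. Mach. Learn. Res.* 17.
- Srivastava, N., Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41.
- Thornton, M. A. (2026). Symmetry-aware convex shrinkage for high-dimensional covariance estimation. arXiv:2605.17111.
- Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. *Int. Math. Res. Not.*
- Tong, J., Hu, R., Xi, J., Xiao, Z., Guo, Q., Yu, Y. (2018). Linear shrinkage estimation of covariance matrices using low-complexity cross-validation. arXiv:1810.08360.
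- Tsybakov, A. B. (2003). Optimal rates of aggregation. *COLT*.
- Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory* 20.
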